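\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{prop}{Proposition}
\newtheorem*{lem}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bT}{\mathbf{T}}
\begin{document}

\begin{center}
\textbf{Vaccine Effects without Independent Censoring When Dropouts Continue to Transmit: Sharp Bounds, and Minimax Rates under Pairwise Transmission}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}: Chakladar et al.\ (2019) proposed estimators of vaccine effects under partial interference and conditionally independent censoring which converge at rate $m^{-1/2}$ in the number of groups $m$. This paper considers how much of that result survives when censoring may be dependent but dropouts continue to transmit infection. Suppose that one individual's dropout does not alter the infection hazards of the others, that an infection does alter them, smoothly and with no fixed delay, and that dropout is driven either by the infection history or by the observed history. Hazards are assumed positive and bounded, but an individual's hazards before and after dropout may be unrelated. Sharp bounds are derived for the direct, indirect, total and overall effects. In groups of size $n$, the bounds on the risk under an allocation strategy differ by at most $1/n$. In a nonparametric pairwise transmission model with discrete covariates and fixed $n$, the effects are point identified and the minimax rate is $m^{-p/(2p+2r-1)}$, where $p$ measures smoothness and infectiousness at a short time $v$ after infection is of order $v^{r-1}$. Thus the rate $m^{-1/2}$ cannot be retained. Under pairwise transmission and continuity conditions, groups of three or more also permit identification when dropout multiplies infectiousness by an unknown positive factor, whereas pairs do not.

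\section{Introduction}

Vaccinating one person can change whether and when other people become infected. When such interference is confined to groups, e.g., households, it is called partial interference, and vaccine effects can be estimated by inverse probability weighting (Tchetgen Tchetgen and VanderWeele 2012). Chakladar et al.\ (2019) added inverse probability of censoring weights (IPCW) to handle right censored infection times. Their estimators converge at rate $m^{-1/2}$, where $m$ is the number of groups, given parametric models for treatment and censoring. Lee et al.\ (2024) removed the need for parametric models. Both papers assume that censoring is independent of the event time given covariates and treatment.

For independent individuals this assumption can be neither tested nor simply dropped (Tsiatis 1975). Without it, the risk by time $t$ is known only up to an interval whose length is the probability of being censored before $t$ (Peterson 1976). Point identification has been restored by copula assumptions (Zheng and Klein 1995; Czado and Van Keilegom 2023), by structured covariate effects (Heckman and Honor\'e 1989), and by tracing individuals lost to follow-up (Lawless and Cook 2019).

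Infectious outcomes offer another source of information. An individual who withdraws from a study but remains in the group can still infect those under follow-up. This paper determines how far that information can replace independent censoring. Under assumptions which formalize continued transmission and restrict the dropout mechanism, the hazard after dropout is shown to be identified except when everyone else in the group is already infected. This yields sharp bounds on the vaccine effects. For a pairwise transmission model with discrete covariates, fixed group size and smooth hazards, a lower bound and a matching estimator are then given. In the simplest case the best possible rate is $m^{-1/3}$. The lower bound limits the length of uniformly valid confidence intervals even when censoring is in fact independent.

The closest earlier idea is that of a shadow variable (D'Haultf{\oe}uille 2010; Miao and Tchetgen Tchetgen 2016). Li et al.\ (2023) use the other components of a multivariate outcome as shadow variables for a missing component; see D\'iaz (2026) for longitudinal data, and Srinivasan et al.\ (2023) for graphical models of missingness under interference. Li et al.\ require missingness to be conditionally independent of the other outcomes, and they assume a completeness condition. Here dropout may depend on earlier infections, and the extent of identification is derived from the time ordering of transmission. Separate hazards before and after dropout are used as in Lawless and Cook (2019). The pairwise model is that of Kenah (2013), and the use of first and second infections to identify its components follows Cai, Loh and Crawford (2021). The exponent in the minimax rate is familiar from deconvolution with a known error distribution (Fan 1991). In the present problem the error distribution is unknown and the convolution is seen only through a partially observed epidemic.

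The remainder of the paper has three parts. Section 2 contains the assumptions, the identification results, the lower bound and the estimator. Section 3 gives an example in which IPCW misses a direct effect that transmission reveals. Limitations are discussed in Section 4. Proofs are in Appendix A.

\section{Methods}

\subsection{Estimands}

Consider $m$ i.i.d.\ groups of fixed size $n\ge2$, with the group index suppressed. Let $\bL$ be the baseline covariates of a group and $\bA\in\{0,1\}^n$ its vaccination vector. Let $T_j(\ba)\in(0,\infty]$ be the potential infection time of individual $j$ under vector $\ba$, let $T_j=T_j(\bA)$, and let $C_j$ be the censoring time. The study ends at time $\tau$. The observed data are $\bL$, $\bA$, $X_j=\min(T_j,C_j,\tau)$ and $\Delta_j=I\{T_j\le\min(C_j,\tau)\}$ for $j=1,\ldots,n$. Individual $j$ is said to \emph{drop out} at $C_j$ if $C_j<\min(T_j,\tau)$. A value of $(\bA,\bL)$ is called a \emph{stratum}.

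Fix $t\in(0,\tau)$. For $\alpha\in(0,1)$ let $\pi(\ba,\alpha)=\prod_k\alpha^{a_k}(1-\alpha)^{1-a_k}$, and let $\pi(\ba_{-j},\alpha)$ be the same product without $k=j$. The risks under allocation strategy $\alpha$ are
\begin{align*}
\mu(t,a,\alpha)&=n^{-1}\sum_j\sum_{\ba:a_j=a}\pi(\ba_{-j},\alpha)\Pr\{T_j(\ba)\le t\},\\
\mu(t,\alpha)&=n^{-1}\sum_j\sum_{\ba}\pi(\ba,\alpha)\Pr\{T_j(\ba)\le t\}.
\end{align*}
These risks count all infections, including those after dropout. The direct effect is $DE(t,\alpha)=\mu(t,0,\alpha)-\mu(t,1,\alpha)$. The indirect, total and overall effects are $\mu(t,0,\alpha_1)-\mu(t,0,\alpha_2)$, $\mu(t,0,\alpha_1)-\mu(t,1,\alpha_2)$ and $\mu(t,\alpha_1)-\mu(t,\alpha_2)$. Each of the six estimands has the form
$$\theta=\sum_{\ba}\sum_j w_j(\ba)\Pr\{T_j(\ba)\le t\}$$
with known weights $w_j(\ba)$. The results below are stated for such a $\theta$.

\subsection{Assumptions}

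The first two assumptions of Chakladar et al.\ are kept throughout:
\begin{enumerate}[I)]
\item $\bA$ is independent of the potential infection times given $\bL$.
\item $\Pr(\bA=\ba\mid\bL)>0$ for every $\ba$.
\end{enumerate}
Writing $R_j(\ba,\mathbf l)=\Pr(T_j\le t\mid\bA=\ba,\bL=\mathbf l)$, they imply
\begin{equation}\label{std}
\theta=E\sum_{\ba}\sum_j w_j(\ba)R_j(\ba,\bL).
\end{equation}
Their Assumption III, that $C_j$ and $T_j$ are independent within strata, is not made.

The assumptions which replace it apply within each stratum. Let $H_u=\{(k,T_k):T_k<u\}$ be the \emph{infection history}. The \emph{full history} consists of all past infections and dropouts, and the \emph{observed history} omits infections that follow dropout. Suppose that on $[0,\tau]$ infections and dropouts occur one at a time. Their intensities given the full history are assumed to be bounded, and positive for individuals at risk.

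Say that a function $d(u,s)$ on a triangle $x\le s\le u\le\tau$ has \emph{onset order} $r\ge1$ if it has $r$ continuous derivatives there and, for all $s$, $\partial_u^\ell d(s,s)=0$ for $\ell<r-1$ while $\partial_u^{r-1}d(s,s)\ne0$. An example is $(u-s)^{r-1}e^{-(u-s)}$.
\begin{itemize}
\item[III*)] Continued transmission: the infection intensity of $j$ has the form $\lambda_j(u,H_u)$ before $j$ drops out and $\lambda_j^*(u,C_j,H_u)$ afterwards.
\item[IV*)] Dropout mechanism: either (a) all dropout intensities are functions of $(u,H_u)$, or (b) all are functions of $u$ and the observed history. It is known which case applies.
\item[V*)] Contagion: let $H$ be any infection history in which $j$ and at least one other individual are uninfected, and let $x$ be its last infection time (zero if there is none). For $x\le s\le u\le\tau$, let $d(u,s)$ be the change in $\sum_k\lambda_k(u,H)$ caused by adding $(j,s)$ to $H$, where the sum is over uninfected $k\ne j$. In case (a) their dropout intensities are included in the sum. Then $d$, extended to the boundary by continuity, has some finite onset order.
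\end{itemize}

Assumption III* places no restriction on the relation between $\lambda_j^*$ and $\lambda_j$. Its content is that, given who has been infected and when, one individual's hazard does not depend on whether the others are under follow-up. It would fail if dropouts left the group.

Assumptions III* and IV*(a) allow each individual to have an unmeasured trait, independent across individuals, which drives both their infection and their dropout. Assumptions III* and IV*(b) hold with $\lambda^*_j=\lambda_j$ when the vectors $\bT$ and $\bC$ are independent, e.g., under shared frailty censoring unrelated to infection. Assumption V* says that an infection starts to affect the others with no fixed delay. It concerns only intensities that can be seen before anyone drops out.

\subsection{Identification}

Let $\Omega_j$ be the event that $C_j$ and all $T_k$, $k\ne j$, are smaller than $\min(T_j,t)$. In words, at some time before $t$, individual $j$ is an uninfected dropout and nobody is left for $j$ to infect. Within a stratum put $q_j=\Pr(\Omega_j)$ and $R_j^-=\Pr(T_j\le t,\Omega_j^c)$. Let $\theta^-$ be \eqref{std} with $R_j^-$ in place of $R_j$.

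\begin{prop}\label{p1}
Under Assumptions I, II and III*--V*, $q_j$ and $R_j^-$ are identified. The closure of the set of values of $\theta$ compatible with the observed data distribution is the interval with endpoints
$$\theta^-+E\sum_{\ba,j}\min\{w_j(\ba),0\}q_j(\ba,\bL)\quad\text{and}\quad\theta^-+E\sum_{\ba,j}\max\{w_j(\ba),0\}q_j(\ba,\bL).$$
Its length is at most
$$\sum_{\ba}\max_j|w_j(\ba)|\,\Pr\{T_k(\ba)\le t\text{ for at least }n-1\text{ individuals }k\}.$$
In particular, the length is at most $1/n$ for $\mu(t,\alpha)$. It is at most $2/(n\epsilon)$ for each of the four effects when the allocation probabilities lie in $[\epsilon,1-\epsilon]$.
\end{prop}

Unlike the Peterson bounds, these limits on the length do not grow with the amount of dropout.

The remaining gap closes under \emph{pairwise transmission}. Within a stratum, let $U_j$ be the time at which $j$ would be infected from outside the group. Let $D_{jk}\in(0,\infty]$ be the time from the infection of $j$ to infectious contact with $k$, with hazard $h_{jk}$. The model is
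$$T_k=\min\Big\{U_k,\ \min_{j\ne k}(T_j+D_{jk})\Big\},\qquad C_k=\min(C_k',C_k''),$$
where the pairs $(U_j,C_j')$, the contact intervals $D_{jk}$ and the vector $\bC''$ are mutually independent. The dependence between $U_j$ and $C_j'$ is unspecified. The vector $\bC''$ may have any joint distribution, such as a shared frailty distribution, and the cause of censoring is not recorded. From here on this model is used in place of III*--V*.

Let $F_j$ be the distribution function of $U_j$, and define the crude hazard $\eta_j$ by
$$\eta_j(u)\,du=\Pr\{U_j\in du,\ U_j\le C_j'\mid\min(U_j,C_j')\ge u\}.$$
Let $D_j=\min_{k\ne j}D_{jk}$ have distribution function $G_j$. Let $U_j+D_j$ have distribution function $W_j$ and hazard $\omega_j$. Call an observed infection or a censoring an \emph{exit}. Until someone else is infected, $j$ can only be infected from outside. Independence therefore gives three observable cause-specific hazards.
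\begin{itemize}
\item[(O1)] Before any exit, $k$ is observed to be infected at rate $\eta_k(u)$.
\item[(O2)] If the first exit is an infection of $j$ at time $s$, then until the next exit $k$ is observed to be infected at rate $\eta_k(u)+h_{jk}(u-s)$.
\item[(O3)] If the record of $j$ is ignored, then before any exit among the other individuals their total rate of observed infection is $\sum_{k\ne j}\eta_k(u)+\omega_j(u)$.
\end{itemize}
These rates determine $G_j$ and $W_j$, and $F_j$ solves
\begin{equation}\label{conv}
W_j(u)=\int_0^uG_j(u-s)\,dF_j(s).
\end{equation}
Let $S_{jk}$ be the length of the shortest path from $j$ to $k$ when the edges have lengths $D$, with $S_{kk}=0$. Then $T_k=\min_j(U_j+S_{jk})$, so
\begin{equation}\label{risk}
R_k=1-E\prod_j\{1-F_j(t-S_{jk})\}.
\end{equation}
Equations \eqref{conv} and \eqref{risk} are the basis of the estimator in Section 2.5.

Dropouts might also have fewer contacts than other individuals. The next proposition shows that this can be accommodated if each individual has at least two neighbors.

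\begin{prop}\label{p2}
Assume I and II. In the pairwise model with $\bC''=\infty$, let an individual $j$ who is infected after dropping out have contact hazards $\rho_jh_{jk}$, where $\rho_j>0$ is unknown and may depend on the stratum. Suppose that in each stratum
\begin{enumerate}[i)]
\item $\eta_j$ is positive and continuous, and $\Pr\{\min(U_j,C_j)>\tau\}>0$;
\item the functions $h_{jk}(u-s)$ have a common onset order;
\item $C_j$ has a density, and $U_j$ given $C_j=c<U_j$ has a positive continuous density on $[c,\tau]$.
\end{enumerate}
If $n\ge3$, then $\theta$ is identified. If $n=2$, then $\mu(t,\alpha)$ need not be.
\end{prop}

\subsection{Lower Bound}

Return to the pairwise model with $\rho_j=1$. For a function whose derivative of order $\ell-1$ is Lipschitz on $[0,\tau]$, let $\|f\|_{(\ell)}$ be the largest essential supremum of $|f|,\ldots,|f^{(\ell)}|$. Fix integers $p,r\ge1$ and put $\gamma=p+r-1$. Let $\bL$ take values in a fixed finite set. Define $\mathcal P(p,r,B)$ as the set of pairwise models satisfying Assumption I in which every stratum has probability at least $1/B$ and, within every stratum and for all $j\ne k$,
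\begin{enumerate}[i)]
\item $F_j(0)=0$, and $\|F_j\|_{(p)}$, $\|\eta_j\|_{(\gamma)}$ and $\|h_{jk}\|_{(\gamma)}$ are at most $B$;
\item $h_{jk}^{(\ell)}(0)=0$ for $\ell<r-1$, and $h_{jk}^{(r-1)}(0)\ge1/B$;
\item $\eta_j\ge1/B$, and with probability at least $1/B$ all of $U_1,\ldots,U_n,C_1,\ldots,C_n$ exceed $\tau$.
\end{enumerate}
When $p=r=1$, the functions are Lipschitz and infectiousness begins immediately. Let
$$\delta_m=m^{-p/(2p+2r-1)}.$$

\begin{prop}\label{p3}
Suppose some $w_j(\ba)\ne0$. Let $P_0\in\mathcal P(p,r,B/2)$ be such that, in every stratum and for all $j\ne k$, $U_j$ is independent of $C_j'$, $\Pr(C_j'<t)>0$, and $h_{jk}>0$ on $(0,\tau]$. Then there are a constant $c_1>0$ and, for all large $m$, a distribution $P_m\in\mathcal P(p,r,B)$ such that
\begin{enumerate}[i)]
\item $P_m$ and $P_0$ have the same $\eta_j$, the same $h_{jk}$ and the same distribution of $(\bL,\bA,\bC)$;
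\item $|\theta(P_m)-\theta(P_0)|\ge c_1\delta_m$;
\item the two distributions of the $m$ observed groups are within total variation distance $0.1$.
\end{enumerate}
Consequently every estimator has root mean squared error at least $c_1\delta_m/4$ under $P_0$ or $P_m$. Every confidence interval with coverage at least $95\%$ throughout $\mathcal P(p,r,B)$ has length at least $c_1\delta_m$ with probability at least $0.8$ under $P_0$.
\end{prop}

Censoring is independent under $P_0$. Thus, even when the assumption of Chakladar et al.\ is true, intervals that do not rely on it cannot have length of order $m^{-1/2}$. Knowing the propensity score, the censoring distribution and the contact hazards does not help.

A suitable $P_0$ exists for all large $B$. For instance, take $\eta_j=1$, $h_{jk}(v)=v^{r-1}$, $C_j'$ exponential and $\bC''=\infty$. For this choice $P_0$ and $P_m$ also satisfy III*--V*, so the lower bound applies to the model of Proposition~\ref{p1} as well.

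\subsection{Proposed Estimator}

Let $b=m^{-1/(2\gamma+1)}$, so that $\delta_m=b^p$, and take $m$ large enough that $b<(\tau-t)/4$. For $\ell=0,\ldots,r-1$ choose a polynomial $K_\ell$ with $\int_0^1v^iK_\ell(v)\,dv=\ell!\,I(i=\ell)$ for $i=0,\ldots,\gamma-1$. Following Ramlau-Hansen (1983), the $\ell$th derivative of a hazard is estimated from its Nelson--Aalen estimator $\hat\Lambda$ by
\begin{equation}\label{kern}
b^{-\ell-1}\int_u^{u+b}K_\ell\{(v-u)/b\}\,d\hat\Lambda(v).
\end{equation}
Write $(f*g)(u)=\int_0^uf(u-s)g(s)\,ds$ and $\|f\|_*=|f(t)|+\int_0^t|f|$. The groups in each stratum are split into two halves and the following steps are carried out, with averages over empty risk sets taken to be zero.
\begin{enumerate}[i)]
\item In the first half, \eqref{kern} is applied to (O1) to estimate $\eta_k$ and its derivatives.
\item In the second half, \eqref{kern} is applied to (O3). Subtracting the estimates from step i gives estimates of $\omega_j$ and its derivatives.
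\item In the second half, \eqref{kern} is also applied to (O2) on the time scale $v=u-s$, using groups with $s\le(\tau-t)/2$. The average of $\hat\eta_k(s+v)\,dv$ over the groups at risk is first subtracted from $d\hat\Lambda(v)$. This gives estimates of $h_{jk}$ and its derivatives.
\item The estimates are truncated to the ranges that $\mathcal P(p,r,B)$ permits. They are substituted into the formulas for the $r$th derivatives of $G_j=1-\exp(-\int\sum_kh_{jk})$ and $W_j=1-\exp(-\int\omega_j)$. This gives estimates $\hat\kappa_j$ of $\kappa_j=G_j^{(r)}$ and $\hat\psi_j$ of $\psi_j=W_j^{(r)}$ on $[0,t]$.
\item Among subprobability densities $f$ on $[0,t]$ bounded by $B$, $\hat f_j$ is chosen to minimize $\|\hat\psi_j-\hat\kappa_j*f\|_*$ to within $1/m$. Then $\hat F_j(u)=\int_0^u\hat f_j$.
\end{enumerate}
Finally, $\hat R_k$ is computed from \eqref{risk} using $\hat F_j$ and $\hat h_{jk}$, and $\hat\theta$ is computed from \eqref{std} using the empirical distribution of $\bL$.

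\begin{prop}\label{p4}
There is a constant $c_2$, depending only on $n,t,\tau,p,r,B$, the kernels and the weights, such that $\{E(\hat\theta-\theta)^2\}^{1/2}\le c_2\delta_m$ throughout $\mathcal P(p,r,B)$. Hence, if $B$ is sufficiently large and some weight is nonzero, the minimax root mean squared error over $\mathcal P(p,r,B)$ is of exact order $m^{-p/(2p+2r-1)}$.
\end{prop}

For $p=1$ the rate is $m^{-1/3}$ if infectiousness begins immediately and $m^{-1/5}$ if it rises linearly from zero.

\section{Example}

Consider households of two with no covariates. Let the censoring times be independent exponential variables with rate $\nu$, regardless of vaccination, and let the contact hazards equal a constant $h$. Let $U_j$ have hazard $\eta$ before $C_j$ and $\eta^*_a$ afterwards, where $a$ is the vaccination status of $j$. Write $F_a$, $W_a$ and $\omega_a$ for the corresponding functions, and let $\bar W=\alpha W_1(t)+(1-\alpha)W_0(t)$. By \eqref{risk},
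$$\mu(t,a,\alpha)=1-\{1-F_a(t)\}(1-\bar W).$$

An individual whose partner has status $a'$ is still at risk and under follow-up at time $u$ with probability $e^{-(\eta+\nu)u}\{1-W_{a'}(u)\}$, and is then infected at rate $\eta+\omega_{a'}(u)$. The IPCW estimator weights each observed infection by $e^{\nu X_j}$. With the true propensity score, its mean is therefore $1-e^{-\eta t}(1-\bar W)$ for both values of $a$. So the IPCW estimator of the direct effect has mean zero whatever the values of $\eta_0^*$ and $\eta_1^*$, although the exponential censoring model is correct.

For $\eta=\nu=h=\eta_0^*=1$ and $\eta_1^*=3$,
\begin{align*}
1-F_0(u)&=e^{-u},&1-W_0(u)&=(1+u)e^{-u},\\
1-F_1(u)&=2e^{-2u}-e^{-3u},&1-W_1(u)&=\tfrac52e^{-u}-2e^{-2u}+\tfrac12e^{-3u}.
\end{align*}
The resulting estimands are shown in Table 1.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
&$\mu(1,0,0.5)$&$\mu(1,1,0.5)$&$DE(1,0.5)$\\
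\hline
True value&0.741&0.844&$-0.104$\\
Mean of IPCW estimator&0.741&0.741&0\\
\hline
\end{tabular}
\caption{Values for the example in Section 3, computed from the closed forms above.}
\end{table}

The missing effect is visible in the partners, who are infected more often when they live with a vaccinated individual. In this example \eqref{conv} has the solution
$$F_a(t)=W_a(t)+\{1-W_a(t)\}\,\omega_a(t)/h.$$
One individual's cumulative risk is thus recovered from the partner's hazard at the single time $t$. The need to estimate a hazard at a point explains why the rate $m^{-1/2}$ is lost.

\section{Discussion}

When dropouts continue to transmit, the rest of the group provides indirect follow-up on them. Under Assumptions I, II and III*--V*, this information determines the course of infection up to the last susceptible member of the group. Under pairwise transmission with the smoothness and positivity conditions of Section 2.4, it determines the vaccine effects, at a minimax rate which is always slower than that of IPCW.

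The results concern withdrawal from a study or loss to surveillance. They do not cover emigration or death, which were the causes of early censoring in the cholera study analyzed by Chakladar et al. Infection times under follow-up are assumed to be recorded exactly, and a fixed minimum latent period is excluded. The pairwise model also excludes unmeasured exposure shared within a group, and it allows dependent censoring only through the outside risk of infection. The constants depend on $n$, and the estimator uses only the first exits in a group, so it is better suited to households than to large neighborhoods. Its finite sample performance has not been studied.

Several questions remain for future research. These include the minimax rate when $\rho_j$ is unknown, estimation of the bounds in Proposition~\ref{p1} without pairwise structure, adaptation to unknown $p$ and $r$, and extensions to continuous covariates.

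\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, P. K., Borgan, \O., Gill, R. D., and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Cai, X., Loh, W. W., and Crawford, F. W. (2021). Identification of causal intervention effects under contagion. \emph{Journal of Causal Inference} 9, 9--38.
\item Chakladar, S., Hudgens, M. G., Halloran, M. E., Clemens, J. D., Ali, M., and Emch, M. E. (2019). Inverse probability weighted estimators of vaccine effects accommodating partial interference and censoring. arXiv:1910.03536.
\item Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110, 721--738.
\item D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154, 1--15.
\item D\'iaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.
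\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19, 1257--1272.
\item Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.
\item Kenah, E. (2013). Non-parametric survival analysis of infectious disease data. \emph{Journal of the Royal Statistical Society, Series B} 75, 277--303.
\item Lawless, J. F. and Cook, R. J. (2019). A new perspective on loss to follow-up in failure time and life history studies. \emph{Statistics in Medicine} 38, 4583--4610.
\item Lee, C., Zeng, D., Emch, M., Clemens, J. D., and Hudgens, M. G. (2024). Nonparametric causal survival analysis with clustered interference. arXiv:2409.13190.
\item Li, Y., Miao, W., Shpitser, I., and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. \emph{Biometrics} 79, 3203--3214.
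\item Miao, W. and Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. \emph{Biometrika} 103, 475--482.
\item Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. \emph{Proceedings of the National Academy of Sciences} 73, 11--13.
\item Ramlau-Hansen, H. (1983). Smoothing counting process intensities by means of kernel functions. \emph{Annals of Statistics} 11, 453--466.
\item Srinivasan, R., Bhattacharya, R., Nabi, R., Ogburn, E. L., and Shpitser, I. (2023). Graphical models of entangled missingness. arXiv:2304.01953.
\item Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. \emph{Statistical Methods in Medical Research} 21, 55--75.
\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72, 20--22.
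\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.
\end{list}

\section*{Appendix A. Proposition Proofs}

Two facts about counting processes are used (Andersen et al.\ 1993, Chapter II). First, the density of a path is the product of the intensities at its jumps times the exponential of minus the integrated total intensity. Second, the intensity given a smaller history is the conditional expectation of the intensity given a larger one.

The constructions below specify the distribution of $(\bT,\bC)$ within strata. Any such specification arises from potential outcomes satisfying Assumption I, by drawing one copy for each $\ba$ independently of $\bA$ given $\bL$. None of the constructions changes the distribution of $\bC$ within a stratum. They therefore remain available if treatment is assumed not to affect censoring, as in Chakladar et al.

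\begin{lem}
Let $d$ have onset order $r$ on $x\le s\le u\le\tau$, and put $K(u,s)=1-\exp\{-\int_s^ud(v,s)\,dv\}$. If $\varphi$ is bounded and $\int_x^uK(u,s)\varphi(s)\,ds=0$ for all $u\in[x,\tau]$, then $\varphi=0$ almost everywhere.
\end{lem}

\begin{proof}
On the diagonal, $\partial_u^\ell K=0$ for $\ell<r$, and $\partial_u^rK=\partial_u^{r-1}d$ is bounded away from zero. Differentiating the equation $r+1$ times gives
$$\partial_u^rK(u,u)\varphi(u)+\int_x^u\partial_u^{r+1}K(u,s)\varphi(s)\,ds=0$$
almost everywhere. Hence $|\varphi(u)|$ is at most a constant times $\int_x^u|\varphi|$, and Gronwall's inequality applies.
\end{proof}

\subsection*{Proof of Proposition \ref{p1}}

Fix a stratum and two distributions in the model with the same observed data distribution. Until the first dropout the full and observed histories coincide, and every infection history has positive density of occurring with no dropout. So the two versions of $\lambda_j$ agree almost everywhere, as do the dropout intensities in case (a). In case (b) the dropout intensities are also the intensities given the observed history, so again they agree.

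It is shown next that the two versions of $\lambda_j^*$ agree almost everywhere at histories $H$ in which some $k\ne j$ is uninfected. The proof is by induction on the number of infections in $H$. Fix such an $H$ and a time $c$, and let $x$ be the larger of $c$ and the last time in $H$. For $u\ge x$ consider the observed history on $[0,u]$ consisting only of the infections in $H$ and the dropout of $j$ at $c$. The only hidden quantity is $T_j$.

Let $F^*$ be the distribution on $(c,\tau]\cup\{\infty\}$ with hazard $\lambda_j^*(s,c,H_s)$, where $H_s$ is the part of $H$ before $s$. The density of this observed history is
$$M(u)\int\mathcal L(u,s)\,F^*(ds).$$
Here $\mathcal L(u,s)$ is the likelihood on $[0,u]$ of the infection processes of the individuals $k\ne j$, computed as if $T_j=s$. In case (a) it also includes their dropout processes. The factor $M(u)>0$ collects the remaining dropout terms and the probability that $j$ escapes infection up to $c$. By III*, IV* and the preceding paragraph, $M$ does not involve $s$, and $M$ and $\mathcal L$ are common to the two distributions.

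Let $\varphi$ be the difference of the two densities of $F^*$. Since $\mathcal L(u,s)=\mathcal L(u,\infty)$ for $s>u$,
$$\int_c^u\{\mathcal L(u,\infty)-\mathcal L(u,s)\}\varphi(s)\,ds=0.$$
For almost every $(c,H)$ this holds for all rational $u\ge x$, and so for all $u\ge x$ by continuity. By the induction hypothesis $\varphi=0$ on $(c,x)$; this interval is empty if $H$ is empty. For $x<s<u$ no observed event follows $s$, so
$$\mathcal L(u,s)=\mathcal L(u,\infty)\exp\Big\{-\int_s^ud(v,s)\,dv\Big\}$$
with $d$ as in V*. The Lemma gives $\varphi=0$ on $(x,\tau)$. The two densities, and hence the two hazards, therefore agree. This completes the induction.

All intensities now agree up to the first time at which $n-1$ individuals are infected and the remaining one is an uninfected dropout. The distribution of the full process stopped at that time is thus identified. It determines $q_j$ and $R_j^-$, and $R_j^-\le R_j\le R_j^-+q_j$. This gives the stated bounds.

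For sharpness, replace $\lambda_j^*$ by a positive constant, depending on $j$ and $\ba$, at histories in which all other individuals are infected. This changes neither the observed data distribution nor the validity of the assumptions. As the constant ranges over $(0,\infty)$, $R_j$ moves continuously between the limits $R_j^-$ and $R_j^-+q_j$, and no other $R_k$ changes. By dominated convergence, the attainable values of $\theta$ are dense in the interval.

Finally, the events $\Omega_j$ are disjoint and each implies $n-1$ infections by time $t$. This gives the bound on the length. The last two claims follow because $w_j(\ba)=\pi(\ba,\alpha)/n$ for $\mu(t,\alpha)$, and $0\le w_j(\ba)\le\pi(\ba,\alpha)/(n\epsilon)$ for $\mu(t,a,\alpha)$. \qed

\subsection*{Proof of Proposition \ref{p2}}

Fix a stratum. The argument for (O1), applied also to dropouts, identifies on $[0,\tau]$ the joint distribution of $\min(U_j,C_j)$ and $I(U_j\le C_j)$. Statement (O2) involves only transmission from an individual under follow-up, so it still identifies $h_{jk}$.

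Suppose $n\ge3$, and condition on the first exit being a dropout of $j$ at time $c$. Let $f^*$ be the conditional density of $U_j$. Write $E_u$ for expectation given also that no further exit occurs before $u$, and put
$$Y_k(u)=\rho_jh_{jk}(u-U_j)I(U_j<u).$$
Take distinct $k,k'\ne j$. The observed infection rate of $k$ at $u$ is $\eta_k(u)+E_uY_k(u)$. By Bayes' rule, the rate for $k'$ immediately after such an infection is
$$\eta_{k'}(u)+h_{kk'}(0)+\frac{E_u[\{\eta_k(u)+Y_k(u)\}Y_{k'}(u)]}{\eta_k(u)+E_uY_k(u)}.$$
An infection of $j$ between the two observed infections has vanishing probability in this limit. The rates are continuous in their time arguments, so they are identified pointwise for almost every $c$. Hence $E_uY_k(u)$ and $E_u\{Y_k(u)Y_{k'}(u)\}$ are identified.

As $u\downarrow c$, the density of $U_j$ under $E_u$ is $f^*(c)\{1+o(1)\}$ uniformly on $(c,u)$. Therefore
$$\rho_j=\lim_{u\downarrow c}\frac{E_u\{Y_k(u)Y_{k'}(u)\}}{E_uY_k(u)}\cdot\frac{\int_0^{u-c}h_{jk}}{\int_0^{u-c}h_{jk}h_{jk'}}$$
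is identified. With $d(u,s)=\rho_j\sum_{k\ne j}h_{jk}(u-s)$ and $K$ as in the Lemma,
$$\int_c^uK(u,s)f^*(s)\,ds=1-\exp\Big\{-\int_c^u\sum_{k\ne j}E_vY_k(v)\,dv\Big\}.$$
Indeed, both sides equal the conditional probability that $j$, if infected at $U_j$, makes an infectious contact by time $u$. The Lemma now identifies $f^*$. These components determine the distribution of the infection times up to $\tau$, and hence $\theta$.

For $n=2$, take the model of Section 3 with $\eta_0^*=\eta_1^*=\eta^*$ and a common factor $\rho$. After a dropout at $c$, the observed data depend on $(\eta^*,\rho)$ only through the time of infectious contact with the partner. This time is $c$ plus two independent exponential variables with rates $\eta^*$ and $\rho h$. Exchanging the two rates preserves the observed data distribution and the distribution of $U_j+D_j$. If $\eta^*\ne\rho h$, it changes $F_j(t)$ and therefore $\mu(t,\alpha)$. \qed

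\subsection*{Proof of Proposition \ref{p3}}

The proof uses Le Cam's two-point method (Tsybakov 2009, Chapter 2). Below, $\lesssim$ hides constants that do not depend on $m$, $b$ or $\varepsilon$.

\emph{Construction.} After relabeling, choose a stratum with $w_1(\ba)\ne0$, and choose $t_0\in(0,t)$ with $\xi=\Pr(C_1'\le t_0)>0$ in that stratum. Let $\phi$ be smooth and supported on $[-1,1]$, with $\phi(0)=1$ and $\int u^\ell\phi(u)\,du=0$ for $\ell=0,\ldots,r$. Put
$$\zeta(u)=\varepsilon b^p\phi\{(u-t)/b\},\qquad b=m^{-1/(2p+2r-1)},\qquad J=[t-b,t+b].$$
For large $m$, $J\subset(t_0,\tau)$. Define $P_m$ by replacing the conditional distribution function $F_1$ of $U_1$ with $F_1+\zeta$, in the chosen stratum and when $C_1'\le t_0$.

Under $P_0$, $F_1'=\eta_1\exp(-\int\eta_1)$ is bounded away from zero on $[0,\tau]$. So for small $\varepsilon$ the replacement is a distribution function, and $\|F_1+\xi\zeta\|_{(p)}\le B$. Only values of $U_1$ exceeding $C_1'$ are redistributed. Hence $\eta_1$ and the positivity conditions are unchanged, $P_m\in\mathcal P(p,r,B)$, and i) holds.

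\emph{Separation.} The length of any path with at least one edge has density at most $B$ on $[0,\tau]$, and there are finitely many simple paths. So $S_{jk}$ has a bounded density on $[0,\tau]$ for $j\ne k$. By \eqref{risk}, $R_1$ increases by
$$\xi\zeta(t)\,E\prod_{j\ne1}\{1-F_j(t-S_{j1})\}\ge\xi\varepsilon b^p/B.$$
Each other $R_k$ changes by at most $E|\zeta(t-S_{1k})|\lesssim\varepsilon b^{p+1}$. This proves ii) for fixed $\varepsilon$ and large $m$.

\emph{A larger experiment.} Let $\mathcal Z$ consist of $\bL$, $\bA$, $\bC'$, $\bC''$, and all $U_k$ and $D_{kk'}$ with $k,k'\ne1$. Suppose the analyst is given $\mathcal Z$, $\min(T_1,t_0)$, and
$$Z_k=\min(T_1+D_{1k},\tau),\qquad k\ne1.$$
Outside the chosen stratum, or if $C_1'>t_0$, the analyst is also given $T_1$.

The observed data are almost surely a function of these variables. The record of individual 1 is determined by them, and up to time $\tau$ the other individuals follow the epidemic among themselves with outside infection times $\min(U_k,Z_k)$. It thus suffices to bound the divergence in this experiment. The distribution of $\mathcal Z$ is common to $P_0$ and $P_m$, and the conditional distributions differ only in the chosen stratum with $C_1'\le t_0$. Fix such a value of $\mathcal Z$.

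Let $g_{jk}$ and $\bar G_{jk}$ be the density and survival function of $D_{jk}$, extended to negative arguments by 0 and 1. Let $T_k^0$ be the infection time of $k$ with individual 1 removed, which is a function of $\mathcal Z$. Then $T_1=\min\{U_1,\min_{k\ne1}(T_k^0+D_{k1})\}$. Its conditional survival function is $(1-F_1)Q$ under $P_0$ and $(1-F_1-\zeta)Q$ under $P_m$, where
$$Q(s)=\prod_{k\ne1}\bar G_{k1}(s-T_k^0).$$
In each coordinate of $Z$, use Lebesgue measure on $[0,\tau)$ plus a unit atom at $\tau$. Given $T_1=s$, the density of $Z$ is
$$\Psi(s,z)=\prod_{k:z_k<\tau}g_{1k}(z_k-s)\prod_{k:z_k=\tau}\bar G_{1k}(\tau-s).$$
The two distributions agree on $\{T_1\le t_0\}$. On $\{T_1>t_0\}$, the subdensities $\pi_m$ and $\pi_0$ of $Z$ satisfy
\begin{equation}\label{diff}
\pi_m(z)-\pi_0(z)=\int_J\Psi(s,z)(\zeta Q)'(s)\,ds=-\int_J\zeta(s)Q(s)\,d_s\Psi(s,z).
\end{equation}

\emph{Divergence.} Uniformly in $\mathcal Z$,
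\begin{equation}\label{size}
|\pi_m(z)-\pi_0(z)|\lesssim
\begin{cases}\varepsilon b^{p+r-1}&\text{for all }z,\\ \varepsilon b^{p+r}&\text{if no }z_k\text{ lies in }J.\end{cases}
\end{equation}
For $r=1$ this follows from \eqref{diff}, because the variation of $\Psi(\cdot,z)$ on $J$ is $O(1)$ in general and $O(b)$ if no $z_k$ lies in $J$.

For $r\ge2$, the extended $g_{jk}$ has $r-1$ bounded weak derivatives across zero, and $r$ away from zero. So $Q\,\partial_s\Psi$ has $r-2$ bounded weak derivatives on $J$ in general, and $r-1$ if no $z_k$ lies in $J$. If $f$ has $\ell\le r$ bounded weak derivatives on $J$, Taylor's theorem and the vanishing moments of $\phi$ give $|\int\zeta f|\lesssim\varepsilon b^{p+1+\ell}$. This proves \eqref{size}.

The difference \eqref{diff} vanishes unless every $z_k\ge t-b$. Fix a closed interval $J_0\subset(t_0,t)$ of positive length. For such $z$ and small $b$,
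$$\pi_0(z)\ge\int_{J_0}\Psi(s,z)F_1'(s)Q(s)\,ds.$$
This is bounded away from zero, because $Q\ge e^{-nB\tau}$ and each $g_{1k}$ is continuous and positive on $(0,\tau]$. The set of $z$ with a coordinate in $J$ has measure $O(b)$. The chi-squared divergence for one group therefore satisfies
$$\chi^2\lesssim\varepsilon^2\big(b\cdot b^{2p+2r-2}+b^{2p+2r}\big)\lesssim\varepsilon^2/m.$$
The total variation distance for $m$ groups is at most $\frac12\{(1+\chi^2)^m-1\}^{1/2}$. This is below $0.1$ for a small fixed $\varepsilon$, proving iii).

\emph{Consequences.} By ii) and iii), any estimator errs by at least $c_1\delta_m/2$ with probability at least $0.45$ under one of the two distributions. This gives the bound on the root mean squared error. Under $P_0$, a valid interval contains $\theta(P_0)$ with probability at least $0.95$ and contains $\theta(P_m)$ with probability at least $0.85$. It therefore contains both with probability at least $0.8$. \qed

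\subsection*{Proof of Proposition \ref{p4}}

Constants are now uniform over $\mathcal P(p,r,B)$. Except with exponentially small probability, every stratum contains at least $m/(2B)$ groups. Since $\hat\theta$ is bounded, it suffices to condition on such counts and to bound the error of $\hat R_k$ in one stratum.

\emph{Smoothness.} The derivatives of $G_j$ of order below $r$ vanish at zero. Also $\|\kappa_j\|_{(p)}\lesssim1$ and $\kappa_j(0)=\sum_{k\ne j}h_{jk}^{(r-1)}(0)\ge1/B$. With $f_j=F_j'$, differentiating \eqref{conv} $r$ times gives $\psi_j=\kappa_j*f_j$. Then
$$\psi_j^{(p)}=\sum_{\ell=0}^{p-1}\kappa_j^{(\ell)}(0)f_j^{(p-1-\ell)}+\kappa_j^{(p)}*f_j$$
is bounded, as are the lower derivatives, so $\|W_j\|_{(\gamma+1)}\lesssim1$. Since $1-W_j\ge1/B$, it follows that $\|\omega_j\|_{(\gamma)}\lesssim1$.

\emph{Hazard estimates.} In (O1) and (O3), a group is at risk at any given time with probability at least $1/B$. In step iii, it is at risk at any $v\le t+b$ with probability at least $\frac12(\tau-t)B^{-2}e^{-nB\tau}$. The number at risk $Y(v)$ is binomial. Hence $E[I\{Y(v)>0\}/Y(v)]\lesssim1/m$, and $\Pr\{Y(v)=0\}$ is exponentially small.

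Suppose first that the true $\eta_k$ is used in step iii. The error of \eqref{kern} is then the sum of three terms. The martingale term has variance $\lesssim1/(mb^{2\ell+1})=b^{2(\gamma-\ell)}$. The Taylor remainder is $\lesssim b^{\gamma-\ell}$. The term due to empty risk sets is exponentially small in mean square.

In step iii, $\hat\eta_k$ is evaluated only on $[0,\tau-b]$, and it is independent of the second half of the sample. By Minkowski's inequality, using it in place of $\eta_k$ adds root mean squared error $\lesssim b^{-\ell}b^\gamma$. Thus for $\ell\le r-1$ the estimates of $h_{jk}^{(\ell)}(u)$ and $\omega_j^{(\ell)}(u)$ have root mean squared error $\lesssim b^{\gamma-\ell}\le\delta_m$, uniformly in $u\in[0,t]$.

The $r$th derivative of $1-\exp(-\int f)$ is $\exp(-\int f)$ times a polynomial in $f,\ldots,f^{(r-1)}$, and this expression is Lipschitz on bounded sets. After truncation, $\hat\kappa_j(u)$ and $\hat\psi_j(u)$ therefore also have root mean squared error $\lesssim\delta_m$.

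\emph{Inversion.} The choice in step v can be made measurable by searching a countable $L^1$-dense set. Put $e=\hat F_j-F_j$ and $y=\kappa_j*(\hat f_j-f_j)$. Every feasible $f$ satisfies $\|(\hat\kappa_j-\kappa_j)*f\|_*\le B(1+t)\int_0^t|\hat\kappa_j-\kappa_j|$, and $f_j$ is feasible. So
$$\|y\|_*\le2\|\hat\psi_j-\psi_j\|_*+2B(1+t)\int_0^t|\hat\kappa_j-\kappa_j|+1/m.$$
Integration by parts gives $y=\kappa_j(0)e+\kappa_j'*e$, and hence $|e(u)|\lesssim|y(u)|+\int_0^u|e|$. Gronwall's inequality gives $\int_0^t|e|\lesssim\int_0^t|y|$, and taking $u=t$ then gives $\|e\|_*\lesssim\|y\|_*$. Therefore $E\|\hat F_j-F_j\|_*^2\lesssim\delta_m^2$.

\emph{Substitution.} The product in \eqref{risk} lies in $[0,1]$ and depends on the contact intervals only through $\min(D_{jk},t)$. Changing the hazard of $D_{jk}$ from $\hat h_{jk}$ to $h_{jk}$ changes the distribution of this variable by at most $\int_0^t|\hat h_{jk}-h_{jk}|$ in total variation. Under the true hazards, $S_{kk}=0$ and the other $S_{jk}$ have bounded densities on $[0,t]$. Hence
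$$|\hat R_k-R_k|\lesssim\sum_{j\ne k'}\int_0^t|\hat h_{jk'}-h_{jk'}|+\sum_j\|\hat F_j-F_j\|_*,$$
which has root mean square $\lesssim\delta_m$. Using the empirical distribution of $\bL$ adds $O(m^{-1/2})$. This proves the upper bound, and Proposition~\ref{p3} supplies the matching lower bound. \qed

\end{document}
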